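# The Learning Curve of Variation-Constrained Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ding proved that $L$-layer sigmoid networks of arbitrary width, with $\ell_1$ norm at most $V$ at every neuron, can be learned at a near-parametric rate. The constant in front of that rate is exponential in depth and dimension. We determine how far it can be improved. For the logistic activation, we find the minimax squared risk as a function of the sample size $n$ and the total variation $T=V^L$, in every input dimension $d$. Our bounds agree up to logarithms and a power of $V$ that does not grow with depth. Learning starts at $n=T^{\min(d/2,2)}$, but the near-parametric bound becomes sharp only at $n=T^{\max(3(d+1)/2,\,2d-1)}$. In between lie one nonparametric phase when $d\le4$ and two when $d\ge5$. For the $\ell_1$ risk, we replace the known factor $V^{L-1}$ by $V^{L-1-1/(d+1)}$, and we prove that this exponent is optimal for every $L\ge3$ and $d\ge4$.

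## I. Introduction

Consider $n$ independent observations from the regression model
$$y_i=f_*(x_i)+\varepsilon_i,\qquad x_i\in[-1,1]^d .$$
Here $f_*$ is an $L$-layer network of unrestricted width, and the weights entering each neuron have $\ell_1$ norm at most $V$. Li and Ding [1] bounded the squared $\ell_2$ risk of least squares and the $\ell_1$ risk of least absolute deviations by, respectively,
$$V^{2+\delta+(L-1)d}\,n^{-1+2\delta}\qquad\text{and}\qquad V^{L-1}\sqrt{(d\log n)/n}. \tag{1}$$
Their lower bound shows that the first power of $n$ is nearly optimal, but it does not involve the depth. Since the powers of $V$ in (1) are very large for deep networks, we ask the following.

*How many observations are needed before the near-parametric rate takes over, and what is the risk until then?*

### A. Background on norm-constrained networks

Capacity bounds that depend on the weights rather than the width go back to Bartlett [2]. Later work gave Rademacher complexity bounds of order $V^L/\sqrt n$ [3]–[5]. The accompanying lower bounds, such as those in [3], let the input dimension grow.

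Less is known in fixed dimension. Nakhleh and Nowak [6] bounded the entropy of deep variation spaces, with lower bounds inherited from shallow networks, and noted the remaining gap. They also showed that depth adds little to univariate ReLU classes. Maiale [7] proved that a second hidden ReLU layer raises the entropy exponent when $d\ge2$, without a matching upper bound.

### B. Related results on nonparametric regression

For one hidden layer, minimax lower bounds appear in [8] and sharp entropy bounds in [9]. The shallow ReLU variation class has squared risk $n^{-(d+3)/(2d+3)}$ up to logarithms [10]. For a fixed deep network with analytic activation, polylogarithmic compression was studied in [11]. We know of no earlier matching bounds for deep sigmoid networks that hold jointly in $V$ and $n$ for all sample sizes.

### C. Main contributions

First, we determine the whole minimax learning curve to leading order in the depth. It contains phases in which both the smoothness bound of [1] and the Rademacher bound are loose by a factor exponential in $L$. Second, for each $L\ge3$ and $d\ge4$, we find the exact exponent of $V$ in the second bound of (1).

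The lower bounds come from networks in which each layer amplifies a signal and shifts its frequency at the same time. The recursion resembles the fast Fourier transform. Its last step multiplies a ridge function by a varying amplitude, a device also used in [7]. Here the ridge is periodic and the amplitude is itself a deep network.

For the upper bounds, we control each neuron by a convex function and show that it is cheap to describe on the set where it bends sharply. This is related in spirit to the volume-sensitive counting of caps in [12]. We also use the log-Laplace transform that underlies the entropic barrier [13].

Section II fixes the setting. Section III gives the learning curve, Section IV gives the exact exponent, and Section V concludes.

## II. Problem Formulation

### A. Notation

As in [1], $d$ and $L$ are fixed. We take $n,V\ge2$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d$, $L$ and a parameter $\delta$, but never on $n$ or $V$. The symbol $\lessapprox$ also allows a factor $\log^C(nV)$ with $C=C(d,L)$. We write $\|g\|_n^2=n^{-1}\sum_i g(x_i)^2$, and $\|g\|$ is the $L_2$ norm under the design distribution. The letter $\xi$ denotes independent uniform signs.

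### B. Data generating process

The inputs are uniform on $\mathbb X=[-1,1]^d$. The noise is $\mathcal N(0,1)$ and independent of the inputs.

### C. Variation-constrained networks

Let $\sigma(z)=1/(1+e^{-z})$. Define $\mathcal F_l=\mathcal F_l(V)$ by
$$\mathcal F_1=\{w^\top x+b:\|w\|_1+2|b|\le V\},\qquad
\mathcal F_{l+1}=\Big\{\sum_j a_j\sigma(u_j):u_j\in\mathcal F_l,\ \sum_j|a_j|\le V\Big\},$$
where the sums are finite. This follows the convention of [1] that a bias $b$ is a weight $2b$ on the constant $\sigma(0)$. Each $\mathcal F_l$ is convex, symmetric and bounded by $V$, and it contains the constants in $[-V/2,V/2]$.

### D. Training and evaluation

The two risks are $\mathcal R_2(f)=\|f-f_*\|$ and $\mathcal R_1(f)=\mathbb E|f(x)-y|-\mathbb E|\varepsilon|$. Their minimax values are
$$\mathcal M_2=\inf_{\hat f}\sup_{f_*\in\mathcal F_L}\mathbb E\,\mathcal R_2(\hat f)^2,\qquad
\mathcal M_1=\inf_{\hat f}\sup_{f_*\in\mathcal F_L}\mathbb E\,\mathcal R_1(\hat f).$$
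Let $\hat f_n$ and $\tilde f_n$ minimize the empirical squared loss and absolute loss, respectively, over the uniform closure of $\mathcal F_L$. This closure is compact.

## III. Main Result

Define
$$\rho(n,T)=\min\Big\{1,\ \frac T{\sqrt n},\ \Big(\frac{T^{3d}}{n^{d+2}}\Big)^{\frac1{2d+2}},\ \Big(\frac{T^{d/2}}n\Big)^{\frac{d+3}{2d+3}},\ \frac{T^d}n\Big\}.$$

**Theorem III.1.** *Let $d\ge1$ and $L\ge6$. For all $n,V\ge2$,*
$$\rho(n,V^{L-5})\ \lesssim\ \mathcal M_2\ \le\ \sup_{f_*\in\mathcal F_L}\mathbb E\,\mathcal R_2(\hat f_n)^2\ \lessapprox\ V^3\rho(n,V^L).$$

*Remark 1 (The phases).* The active term of $\rho$ is as follows.

| Dimension | Sample size | $\rho(n,T)$ |
|---|---|---|
| any | $n\le T^{\min(d/2,2)}$ | $1$ |
| $d\le4$ | $T^{d/2}\le n\le T^{3(d+1)/2}$ | $(T^{d/2}/n)^{(d+3)/(2d+3)}$ |
| $d\ge5$ | $T^2\le n\le T^{d-2}$ | $T/\sqrt n$ |
| $d\ge5$ | $T^{d-2}\le n\le T^{2d-1}$ | $(T^{3d}/n^{d+2})^{1/(2d+2)}$ |
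| any | $n\ge T^{\max(3(d+1)/2,\,2d-1)}$ | $T^d/n$ |

*Remark 2 (Precision).* Apart from constants and logarithms, the two sides of the theorem differ by at most $V^{5d+3}=T^{(5d+3)/L}$. Thus, along $n=T^s$ with $V\to\infty$, the theorem identifies the exponent of $T$ in the risk up to $O(d/L)$. It is a statement about deep networks. Section IV gives a result that is exact at each depth.

*Remark 3 (Room for improvement in earlier bounds).* At this precision, the first bound in (1) is $T^d/n$. It cannot be improved in the last row of the table, and it can be improved at every smaller sample size. The Rademacher bound $T/\sqrt n$ describes a whole phase only when $d\ge5$. Together, these two bounds suggest that learning starts at $n=T^{\min(d,2)}$. This is correct exactly when $d\ge4$. In the plane, learning starts at $n=T$ rather than $T^2$.

*Proof of Theorem III.1.* Both bounds are governed by
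$$\gamma(m,T)=\min\{T,\ T^{3/2}m^{-1},\ T^{(d+3)/4}m^{-3/2}\},$$
which measures the Gaussian width of the class at spatial scales below $1/m$. We use two lemmas.

- The width at those scales is at most about $\gamma$.

**Lemma III.2** (proved in Appendix A.1). *Let $T=V^L$ and $f_*\in\mathcal F_L$. Then $\mathbb E\,\mathcal R_2(\hat f_n)^2\lessapprox V^2T^d/n$. Moreover, for every integer $1\le m\le\min\{T,n^{1/d}\}$,*
$$\mathbb E\,\mathcal R_2(\hat f_n)^2\lessapprox V^3\big(m^d/n+\gamma(m,T)/\sqrt n\big).$$

- Random trigonometric sums attain this width.

**Lemma III.3** (proved in Appendix A.2). *Let $L\ge6$ and $T=V^{L-5}$. For every real $m\in[1,T]$,*
$$\mathcal M_2\gtrsim\min\{m^d/n,\ 1,\ \gamma(m,T)^2/m^d\}.$$

For either value of $T$, let $m_*\ge1$ solve $m^d=\sqrt n\,\gamma(m,T)$, and put $m_0=\min\{m_*,n^{1/d},T\}$. The number $m_*$ is the smallest of the solutions obtained from the three terms of $\gamma$. Solving each gives $m_0^d/n=\rho(n,T)$.

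Since $m_0^d\le n$ and $m_0^d\le\sqrt n\,\gamma(m_0,T)$, Lemma III.3 at $m=m_0$ gives the lower bound.

For the upper bound there are three cases. If $m_0=n^{1/d}$, use $\mathcal R_2^2\le4V^2$. If $m_0=T$, use the first part of Lemma III.2. If $m_0=m_*$, use its second part with $m=\lfloor m_*\rfloor$. ∎

## IV. Result under the $\ell_1$ Risk and the Exact Dependence on $V$

Put
$$\alpha=L-1-\frac1{d+1}.$$

**Theorem IV.1.** *Let $L\ge3$ and $\delta>0$.*

*(i) For all $d$ and all $f_*\in\mathcal F_L$, we have $\mathbb E\,\mathcal R_1(\tilde f_n)\lesssim V^\alpha/\sqrt n$. If $n\ge V^{2\alpha}$, we also have $\mathbb E\,\mathcal R_2(\hat f_n)^2\lessapprox V^\alpha/\sqrt n$.*

*(ii) If $d\ge4$ and $V^{2\alpha}\le n\le V^{d(L-1)-2\alpha}$, then*
$$\min\{\mathcal M_1,\mathcal M_2\}\gtrsim V^{\alpha-\delta}/\sqrt n .$$

*(iii) If $d\le3$, then $\mathbb E\,\mathcal R_1(\tilde f_n)\lesssim V^{1+d(L-1)/4}/\sqrt n$. If in addition $L\ge5$ and $n\le V^{d(L-1)/2}$, then $\mathcal M_1\gtrsim V^{-\delta}$.*

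*Proof.* See Appendix C. ∎

*Remark 4 (The best possible factor).* The range in (ii) is nonempty for large $V$, because $4\alpha<d(L-1)$. So for $d\ge4$, the exponent $L-1$ in (1) can be lowered by exactly $1/(d+1)$, whatever estimator is used. For $d\le3$ and $L\ge5$, the best exponent lies between $d(L-1)/4$ and $1+d(L-1)/4$. In these dimensions the improvement is exponential in the depth.

*Remark 5 (The price of a layer).* To leading order, each layer multiplies the sample size needed for learning by $V^{\min(d/2,2)}$. The contraction lemma charges $V^2$ per layer. Four input variables already force this price, even though the activation is bounded and analytic.

## V. Conclusion

The near-parametric rate is the last of three or four phases in the learning curve of a variation-constrained network, and least squares attains all of them at the precision of Theorem III.1. Three problems remain open. The first is to remove the depth-independent power of $V$ in that theorem outside the range of Theorem IV.1(ii). The second is to track the constants when $V$ is fixed and $L$ grows. The third is to decide which phases can be attained by efficient algorithms.

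## Appendix A. Proof of Technical Lemmas

The cited facts (F1)–(F7) are stated in Appendix B.

### A.1. Proof of Lemma III.2

**Step 1: Reduction to a Gaussian width.** Let $\mathcal E$ be a linear space of functions, and let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto its restriction to the sample. Identifying functions with their sample values, set
$$\|g\|_{n,\mathcal E}=\min_{e\in\mathcal E}\|g-e\|_n,\qquad
W_{\mathcal E}(\mathcal H)=n^{-1/2}\,\mathbb E_\varepsilon\sup_{g\in\mathcal H}\langle\varepsilon-\Pi\varepsilon,g\rangle .$$
Write $W=W_{\{0\}}$. Jensen's inequality gives $W_{\mathcal E}\le W$. We claim that
$$\mathbb E\,\mathcal R_2(\hat f_n)^2\lesssim\frac{V^2\dim\mathcal E}n+\frac{V\,\mathbb EW_{\mathcal E}(\mathcal F_L)}{\sqrt n}. \tag{2}$$

We use the offset method of [14]. With $g$ ranging over $\mathcal F_L-f_*$, let
$$Z(s)=\mathbb E\sup_g\{sn^{-1}\langle\varepsilon,g\rangle-\|g\|_n^2\}.$$
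Splitting off $\Pi\varepsilon$ and completing the square gives
$$Z(s)\le s^2\dim\mathcal E/(4n)+s\,\mathbb EW_{\mathcal E}(\mathcal F_L)/\sqrt n .$$
The error $\hat g=\hat f_n-f_*$ satisfies $\|\hat g\|_n^2\le2n^{-1}\langle\varepsilon,\hat g\rangle$, so $\mathbb E\|\hat g\|_n^2\le Z(4)$.

Next, introduce an independent copy of the sample and exchange the two copies of each point at random. This gives
$$\mathbb E\sup_g\{\|g\|^2-2\|g\|_n^2\}\le\mathbb E\sup_g\Big\{\frac3n\sum_i\xi_ig(x_i)^2-\|g\|_n^2\Big\}\le Z\big(12V\sqrt{\pi/2}\big).$$
The last step uses $|g|\le2V$, (F1) and Jensen's inequality. This proves (2).

The class $\mathcal F_{l+1}$ is $V$ times the absolutely convex hull of $\sigma\circ\mathcal F_l$, which contains the constant $1/2$. Therefore
$$W_{\mathcal E}(\mathcal F_{l+1})\le2V\,W_{\mathcal E}(\sigma\circ\mathcal F_l)+V, \tag{3}$$
and the last term can be dropped if $\mathcal E$ contains the constants. Starting from $W(\mathcal F_1)\lesssim V$, contraction yields, for every sample of every size,
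$$W(\mathcal F_l)\lesssim V^l. \tag{4}$$

**Step 2: The parametric bound.** This is the smoothness argument of [1] in analytic form. On the strip $|\operatorname{Im}z|\le\pi/2$ we have $|\sigma|\le1$ and $|\sigma'|\le1$, so $|\operatorname{Im}\sigma(z)|\le|\operatorname{Im}z|$. Hence each $f\in\mathcal F_L$ is holomorphic and bounded by $V$ on $\{\|\operatorname{Im}z\|_\infty<V^{1-L}\}$.

Divide $\mathbb X$ into $O(T^d)$ cubes of side at most $V^{1-L}$. On each cube, Cauchy's estimate shows that the Taylor polynomial of degree $k$ has error at most $V2^{-k}$. Take $k\asymp\log(nV)$ so that this error is at most $1/n$. Applying (2) to these piecewise polynomials proves the first assertion of the lemma.

**Step 3: Convex control functions.** For each $u\in\mathcal F_l$ there is a smooth convex function $\Phi_u$ with
$$\nabla^2\Phi_u\succeq\pm\nabla^2u,\qquad |\nabla u|+|\nabla\Phi_u|\lesssim V^l,\qquad\Phi_u(0)=0. \tag{5}$$
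For $l=1$, take $\Phi_u=0$. Given $\Phi_u$, the inequality $|\sigma''|\le\sigma'\le1$ shows that
$$\nabla^2\{\log(1+e^u)+2\Phi_u\}\succeq\sigma'(u)\nabla u\nabla u^\top+\nabla^2\Phi_u\succeq\pm\nabla^2\sigma(u).$$
Summing these functions with weights $|a_j|$ and subtracting a constant completes the induction.

Now fix $l\le L-1$ and put $S=V^{l+1}$. Let $\Psi_u=u^2/2+2V\Phi_u+S|x|^2/2$. On $\mathbb X$,
$$\nabla^2\Psi_u\succeq\nabla u\nabla u^\top+\nabla^2\Phi_u+SI_d,\qquad|\nabla\Psi_u|\lesssim S. \tag{6}$$

Divide $\mathbb X$ into $m^d$ equal cubes, and let $\mathcal I$ be multilinear interpolation at their vertices. Put $\Delta g=\mathcal Ig-g$. The value $\mathcal Ig(x)$ is an average of $g$ over vertices with barycenter $x$, so $\Delta g\ge0$ when $g$ is convex. Define the weight
$$w_u=\min\{1,\Delta\Psi_u\}.$$

The integral of $\Delta\Psi_u$ is the error of the product trapezoidal rule. Treating one coordinate at a time and using $\int\partial_j^2\Psi_u\,dx_j\lesssim S$, we see that it is $O(S/m^2)$. On each cube, $\Delta\Psi_u$ is nonnegative and concave in each variable, so its maximum is at most $2^d$ times its mean.

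Since $m^d\le n$, Chernoff's bound shows that, with probability at least $1-1/n$, every cube contains $O(nm^{-d}\log n)$ sample points. On this event, simultaneously for all $u$,
$$\frac1n\sum_iw_u(x_i)\le\mu:=CSm^{-2}\log n. \tag{7}$$
We always have $W_{\mathcal E}(\mathcal F_L)\le V\sqrt n$, so the complementary event contributes $O(V^2/n)$ to (2). We assume (7) from now on.

**Step 4: Passing through one layer.** Let $\mathcal E_l$ be the space of piecewise polynomials on this grid with degree at most $l$ in each variable. For $u,v\in\mathcal F_l$, write
$$\sigma(u)-\sigma(v)=a\,(u-v),\qquad a=\int_0^1\sigma'(su+(1-s)v)\,ds\in[0,1].$$
By (5), (6) and $|\sigma''|,|\sigma'''|\le1$, both functions $\Psi_u+\Psi_v\pm a$ are convex. Thus $|\Delta a|\le w_u+w_v$. Moreover $a=\mathcal Ia-\Delta a$, $|\mathcal Ia|\le1$, and $(\mathcal Ia)\mathcal E_l\subset\mathcal E_{l+1}$. It follows that
$$\|\sigma(u)-\sigma(v)\|_{n,\mathcal E_{l+1}}\le\|u-v\|_{n,\mathcal E_l}+\|(w_u+w_v)(u-v)\|_n. \tag{8}$$

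The last term is handled by the following claim, which we prove in Steps 5 and 6.

**Claim.** *Let $\Gamma_l=S^{3/2}/m$. If $d\le4$, we may instead take $\Gamma_l=VS^{(d+3)/4}m^{-3/2}$. For each $\epsilon\in[1/(nT),1]$, the class $\mathcal F_l$ has a partition into $e^H$ parts, with $H\lessapprox\Gamma_l^2/\epsilon^2$, such that $\|w_u(u-v)\|_n\lessapprox\epsilon$ whenever $u$ and $v$ lie in the same part.*

Write $W_l=W_{\mathcal E_l}(\mathcal F_l)$, so that $W_1=0$. Intersect the partition of the claim with a cover given by Sudakov's inequality (F2). By (8), this covers $\sigma\circ\mathcal F_l$ in the seminorm $\|\cdot\|_{n,\mathcal E_{l+1}}$ at radius $\lessapprox\epsilon$, with log-cardinality $\lessapprox(W_l^2+\Gamma_l^2)/\epsilon^2$. Dudley's inequality and (3) then give
$$W_{l+1}\lessapprox V\big(W_l+\Gamma_l+T^{-1}n^{-1/2}\big).$$
Hence $W_L\lessapprox\sum_{l<L}V^{L-l}\Gamma_l+n^{-1/2}$.

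Here $V^{L-l}=VT/S$ with $S\le T$, and the exponent of $S$ in $\Gamma_l$ is at least one. Combining this with (4), we obtain
$$W_L\lessapprox V^2\gamma(m,T)+n^{-1/2}.$$
For $d\ge5$, the third term of $\gamma$ is at least the second because $m\le T$, so it is not needed. Since $\dim\mathcal E_L\lesssim m^d$, inequality (2) proves the lemma.

**Step 5: The claim in any dimension.** If $k$ points are shattered with margin $r$, the Gaussian width on those points is at least $r\sqrt{2k/\pi}$. By (4), $k\lesssim V^{2l}/r^2$. So (F3) gives a cover of $\mathcal F_l$ in the sample maximum norm with radius $r=\epsilon/\sqrt\mu$ and log-cardinality $\lessapprox V^{2l}\mu/\epsilon^2$. If $r>V$, one ball suffices. By (7), $\|w_u\|_n\le\sqrt\mu$, and the claim follows with $\Gamma_l=S^{3/2}/m$.

**Step 6: The claim for $d\le4$.** For a convex function $G$ on $\mathbb X$, define
$$G^*(p)=\max_{y\in\mathbb X}\{p^\top y-G(y)\},\qquad
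\partial_\tau G(x)=\{p:G^*(p)-p^\top x+G(x)\le\tau\}.$$
By Lemma B.1, $G$ is cheap to describe at points where $\partial_\tau G(x)$ has large volume. We show that a large weight $w_u(x)$ produces such a volume.

Write $\Psi=\Psi_u$. Let $\mathbb P_0=[-CS,CS]^d$ contain the $\sqrt S$-neighborhood of $\nabla\Psi(\mathbb X)$. Fix $x$ with $w_u(x)>0$, and set
$$F(p)=\Psi^*(p)-p^\top x+\Psi(x),\qquad p_0=\nabla\Psi(x),\qquad K=\{p\in\mathbb P_0:F(p)\le1\}.$$
Strong convexity gives $0\le F(p)\le|p-p_0|^2/(2S)$. So the convex set $K$ contains the ball of radius $\sqrt S$ around $p_0$.

Some vertex $y$ of the cube containing $x$ satisfies $\Psi(y)-\Psi(x)-p_0^\top(y-x)\ge w_u(x)$. Hence
$$(\nabla\Psi(y)-p_0)^\top(y-x)\ge w_u(x).$$
Move $y$ toward $x$ until equality holds. Then $p=\nabla\Psi(y)$ satisfies $F(p)\le w_u(x)\le1$ and $|p-p_0|\gtrsim m\,w_u(x)$. Taking the convex hull of $p$ and the ball gives
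$$\operatorname{vol}K\gtrsim S^{(d-1)/2}m\,w_u(x).$$

To pass from accuracy $1$ to accuracy $\tau\le1$, define
$$\Theta_u(y)=\log\int_{\mathbb P_0}e^{p^\top y-\Psi^*(p)}dp+\text{const},\qquad\Theta_u(0)=0.$$
This function is smooth and convex, has gradient in $\mathbb P_0$, and does not depend on $x$.

Let $\pi$ be the density on $\mathbb P_0$ proportional to $e^{-F}$. By convexity, $\operatorname{vol}(\{F\le r\}\cap\mathbb P_0)\le r^d\operatorname{vol}K$ for $r\ge1$. Therefore $\pi\gtrsim1/\operatorname{vol}K$ on $K$. For $q\in K$, put
$$\nu_q=\pi+c\sqrt\tau\,\big(\mathrm{unif}_{(K+q)/2}-\mathrm{unif}_K\big).$$
For small $c=c(d)$, this is a probability density with $\mathrm{KL}(\nu_q\|\pi)\le\chi^2(\nu_q\|\pi)\le\tau$. Jensen's inequality gives
$$\Theta_u(y)-\Theta_u(x)=\log\mathbb E_\pi e^{p^\top(y-x)}\ge(\mathbb E_{\nu_q}p)^\top(y-x)-\tau .$$
So the means of the $\nu_q$ lie in $\partial_\tau\Theta_u(x)\cap\mathbb P_0$. As $q$ varies, they fill a translate of $(c\sqrt\tau/2)K$.

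Now write $u$ as the difference of $\Theta_u+\Phi_u+u$ and $\Theta_u+\Phi_u$. Each of these is $\Theta_u$ plus a convex function with gradient $O(S)$. Hence, for a larger cube $\mathbb P=[-R,R]^d$ with $R\asymp S$, each of these two functions $G$ satisfies the hypotheses of Lemma B.1, and
$$\frac{\operatorname{vol}(\partial_\tau G(x)\cap\mathbb P)}{\operatorname{vol}\mathbb P}\gtrsim\frac{\tau^{d/2}m\,w_u(x)}{S^{(d+1)/2}}\ge\frac{\tau^2m\,w_u(x)}{S^{(d+1)/2}}. \tag{9}$$
The last inequality uses $d\le4$.

Put $t_0=\epsilon^2/(V^2\mu)$. For each dyadic $t\in[t_0,1]$, let $\tau_t=\sqrt{t_0/t}$. On the level set $\{t/2<w_u\le t\}$, the ratio in (9) with $\tau=\tau_t$ is at least
$$\eta=c'\,t_0\,m\,S^{-(d+1)/2}.$$
If $\eta>1$, all these level sets are empty and one part suffices. Otherwise, apply Lemma B.1 to both convex functions at each of the $O(\log(nV))$ levels, and take the common refinement. Its log-cardinality satisfies
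$$H\lessapprox1/\eta\lessapprox V^2S^{(d+3)/2}m^{-3}\epsilon^{-2}.$$

Let $u$ and $v$ lie in the same part. On level $t$ we have $|u-v|\le8\tau_t$ and $w_u^2\le tw_u$. By (7), this level contributes at most $64\tau_t^2t\mu\le64\epsilon^2$ to $\|w_u(u-v)\|_n^2$. The remaining points have $w_u\le t_0$, so they contribute at most $4V^2t_0\mu=4\epsilon^2$. This proves the claim. ∎

### A.2. Proof of Lemma III.3

Testing between the constant functions $0$ and $n^{-1/2}$ gives $\mathcal M_1,\mathcal M_2\gtrsim1/n$. We may therefore assume that $V$ is large. Steps 1–4 hold for any $L\ge3$ and $\delta\in(0,1)$, and they are used again in Appendix C.

**Step 1: Networks with adjustable activations.** Set $U=V^{1-\delta}$ and $\lambda=V^{\delta/2}$. Fix an integer $k_*$ with $k_*\delta/2\ge(d+2)L+2$. For smooth $\psi:\mathbb R\to\mathbb R$, let
$$\|\psi\|_*=\|\psi\|_\infty+\sum_{k=1}^{k_*+1}\|\psi^{(k)}\|_{L_1}.$$
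Let $\mathcal G_1=\mathcal F_1(U)$. Let $\mathcal G_{l+1}$ be the closed convex hull in $C(\mathbb X)$ of the functions $\psi(u)$, where $u\in\mathcal G_l$, $\|\psi\|_*\le U$, and $\psi'$ is supported in $[-U,U]$. We show that
$$\operatorname{dist}_\infty(u,\mathcal F_L)<V^{-(d+1)L-1}\qquad\text{for all }u\in\mathcal G_L. \tag{10}$$

It suffices to prove by induction that every element of $\lambda\mathcal G_l$ is within $O(V^l\lambda^{-k_*})$ of $\frac12\mathcal F_l$. The case $l=1$ holds because $\lambda U=o(V)$.

For $\psi$ as above, put $g(s)=\lambda\psi(s/\lambda)$. Then $\|g\|_*\le\lambda U$, $\|g'\|_\infty\le V$ and $\|g^{(k_*)}\|_\infty\le V\lambda^{-k_*}$. The function $\sigma'$ is a probability density with all moments finite. By Taylor's formula, $\sigma'*g^{(k)}$ equals $g^{(k)}$, plus a fixed combination of higher derivatives of order below $k_*$, plus $O(V\lambda^{-k_*})$. Inverting this triangular system gives constants $c_k$ such that $\tilde g=\sum_{k<k_*}c_kg^{(k)}$ satisfies
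$$g(s)+O(V\lambda^{-k_*})=(\sigma'*\tilde g)(s)=\tilde g(-\infty)+\int_{|b|\le\lambda U}\sigma(s-b)\tilde g'(b)\,db .$$

The coefficients on the right have total mass $O(\lambda U)=o(V)$. If $\tilde u\in\frac12\mathcal F_l$ and $|b|\le\lambda U$, then $\tilde u-b\in\mathcal F_l$. So $(\sigma'*\tilde g)(\tilde u)$ lies in the closure of $\frac12\mathcal F_{l+1}$. Its distance from $\lambda\psi(u)=g(\lambda u)$ is at most $V\|\tilde u-\lambda u\|_\infty+O(V\lambda^{-k_*})$. This bound passes to closed convex hulls, which proves (10).

Let $\|\cdot\|_{(l)}$ be the gauge of $\mathcal G_l$, and let $\|u\|_{[l]}=\|u\|_{(l)}+\|u\|_\infty$. For complex functions, add the norms of the real and imaginary parts. Since $\mathcal G_l$ is closed, the triangle inequality extends to integrals.

If $u$ is real, $\|u\|_{(l)}\lesssim1$, and $\psi'$ is supported in $[-O(U),O(U)]$, rescaling by a constant gives
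$$\|\psi(u)\|_{(l+1)}\lesssim\|\psi\|_*/U. \tag{11}$$
Apply this to a smooth truncation of $s^2$ and use $4uv=(u+v)^2-(u-v)^2$. By homogeneity,
$$\|uv\|_{(l+1)}\lesssim\|u\|_{[l]}\|v\|_{[l]}/U. \tag{12}$$

**Step 2: Periodic ridges.** Fix a smooth even $\chi\ge0$ with integral one and support in $[-1/2,1/2]$. Its Fourier transform satisfies $\hat\chi\ge\cos1$ on $[0,2]$. For an integer $M\ge1$, let $\phi_M(s)=\sum_{k\in\mathbb Z}\chi(M(s-2\pi k))$. For integers $0\le j\le2M$,
$$e^{ijs}=\frac M{\hat\chi(j/M)}\int_0^{2\pi}\phi_M(s-\theta)e^{ij\theta}d\theta. \tag{13}$$
Also $\phi_M(s)=\chi_M(M\sin(s/2))$, where $\chi_M(z)=\chi(2M\arcsin(z/M))$, extended by zero. This function is supported in $[-1/4,1/4]$ and has $\|\chi_M\|_*\lesssim1$.

Let $1\le r\le L$ be an integer with $M\lesssim U^r$. Uniformly in $\theta$,
$$\|e^{i\kappa^\top x/2}\|_{(l)}\lesssim1\quad\Longrightarrow\quad\|\phi_M(\kappa^\top x-\theta)\|_{(l+r+1)}\lesssim1/U. \tag{14}$$
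To see this, take a smooth nondecreasing $\zeta$ that is the identity on $[-1,1]$, with $\zeta'$ supported in $[-2,2]$. Apply the map $M^{1/r}\zeta$ to $u=\sin((\kappa^\top x-\theta)/2)$ a total of $r$ times. By (11), the result $u_r$ has $\|u_r\|_{(l+r)}\lesssim1$. It equals $Mu$ where $|Mu|\le1$, and it has modulus at least one elsewhere. So $\chi_M(u_r)=\chi_M(Mu)$, and (11) gives (14).

Next we show that
$$\|e^{i\kappa^\top x}\|_{[l]}\lesssim1\qquad\text{if }l\ge2\text{ and }|\kappa|\lesssim U^{l/2}. \tag{15}$$

For $l=2$, apply (11) to sine and cosine, cut off outside an interval of length $O(U)$.

For $l=3$, take $M=\lceil\sqrt U\rceil$ and $s=\kappa^\top x/M$. Let $\psi(z)=M\sin(z/2)$ on $[\pi,(2M+1)\pi]$. Extend it so that $|\psi|\ge M/2$ off this interval, $\psi'=0$ beyond distance one from it, and $\|\psi\|_*\lesssim M^2\lesssim U$. Then $\tilde\phi=\chi_M\circ\psi$ consists of $M$ bumps of $\phi_M$, so
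$$\hat\chi(1)e^{iMs}=\int_{\mathbb R}\tilde\phi(s-\theta)e^{iM\theta}d\theta .$$
Only $|\theta|\lesssim U$ contributes. For such $\theta$, two applications of (11) give $\|\tilde\phi(s-\theta)\|_{(3)}\lesssim1/U$. This proves (15) for $l=3$.

To pass from $l$ to $l+2$, use (13) with $j=M=\lceil U\rceil$ and $s=\kappa^\top x/M$, and then (14) with $r=1$.

**Step 3: Random trigonometric sums.** Call a finite set $\Lambda\subset\mathbb R^d$ *separated* if its points have first coordinate at least one and mutual $\ell_\infty$ distances at least one. Put $e_\omega(x)=e^{is_0\omega^\top x}$, where $s_0=s_0(d)$ is a large constant. For separated $\Lambda$ and real coefficients,
$$\Big\|\sum_{\omega\in\Lambda}a_\omega\operatorname{Re}e_\omega\Big\|^2\asymp\sum_{\omega\in\Lambda} a_\omega^2. \tag{16}$$
Indeed, bound $1_{\mathbb X}$ above and below by smooth nonnegative bumps. For either bump, the Gram matrix of the $e_{\pm\omega}$ has a constant positive diagonal and off-diagonal absolute row sums $O(s_0^{-d-1})$.

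Define
$$C_l(\Lambda)=\sup\ \mathbb E\Big\|\sum_{\omega\in\Lambda}Z_\omega e_\omega\Big\|_{[l]},$$
where the supremum is over independent centered complex variables $Z_\omega$ of sub-Gaussian norm at most one. All frequencies and cardinalities below are $U^{O(1)}$. A union bound on a grid of mesh $U^{-O(1)}$ therefore bounds the expected supremum norm by $O(\sqrt{|\Lambda|\log U})$.

Suppose that $l\ge2$ and that $\Lambda$ is a disjoint union of sets $\kappa_j+\Lambda_j$ with $|\kappa_j|\lesssim U^{l/2}$. Then (12) and (15) give the recursion
$$C_{l+1}(\Lambda)\lesssim U^{-1}\sum_jC_l(\Lambda_j)+\sqrt{|\Lambda|\log U}. \tag{17}$$

Let $k=\lceil\sqrt U\rceil$. For a box $B=\prod_i\{1,\dots,b_i\}$ with all $b_i\le k^{l-1}$, we deduce that
$$C_l(B)\lesssim\sqrt{\log U}\,\big(\sqrt{|B|}+|B|/U^{l-2}\big). \tag{18}$$
For $l=2$, this follows from (15) and the triangle inequality. For the step to $l+1$, cut each side longer than $k^{l-1}$ into at most $k$ pieces with lengths in $[k^{l-1}/3,k^{l-1}]$. Call the resulting boxes $B_j$.

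- If at most four sides are cut, there are $O(U^2)$ boxes. Then $U^{-1}\sum_j\sqrt{|B_j|}\lesssim\sqrt{|B|}$ by Cauchy–Schwarz.
- Otherwise $|B_j|\gtrsim U^{5(l-1)/2}$, so $\sqrt{|B_j|}\lesssim|B_j|/U^{l-2}$.

In both cases (17) completes the induction.

**Step 4: From random sums to risk.** Let $\Lambda$ be separated, $D=|\Lambda|$, and $p_\xi=\sum_{\omega\in\Lambda}\xi_\omega\operatorname{Re}e_\omega$. For $A\le V^{(d+1)L}$, we claim that
$$\mathbb E\|p_\xi\|_{(L)}\le A\quad\Longrightarrow\quad\mathcal M_2\gtrsim D/\max\{n,A^2\}. \tag{19}$$
If $\mathbb E\|p_\xi\|_{[L]}\le A$, the same bound holds for $\mathcal M_1$. The restriction on $A$ holds in all our applications.

For bounded $D$, use the bound $1/n$. Otherwise, at least half of the sign vectors have norm at most $2A$. Greedy selection among them gives $e^{cD}$ vectors with pairwise Hamming distances at least $D/4$.

Put $h=c_1/\max\{\sqrt n,A\}$ with $c_1$ small. By (10) and convexity, each selected $\xi$ has an $f_\xi\in\mathcal F_L$ with $\|f_\xi-hp_\xi\|_\infty\le2h/V$. By (16), the pairwise squared distances of the $f_\xi$ are $\asymp h^2D$. The Kullback–Leibler divergences between the corresponding samples are $O(nh^2D)=O(c_1^2D)$. Fano's inequality gives (19).

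Under the stronger hypothesis, $|f_\xi|\le1$. The function $z\mapsto\mathbb E|z-\varepsilon|-\mathbb E|\varepsilon|$ increases with $|z|$ and is $\gtrsim z^2$ on $[-2,2]$. So clipping an estimator to $[-1,1]$ cannot increase $\mathcal R_1$, and after clipping $\mathcal R_1\gtrsim\mathcal R_2^2$. This gives the bound for $\mathcal M_1$.

**Step 5: The hard families.** Take $t=L-4$ and $\delta=1/t$, so that $T=U^t$. By (19), it suffices to find a separated set with
$$D\asymp m^d,\qquad\mathbb E\|p_\xi\|_{(L)}\lesssim\sqrt D+D/\gamma(m,T). \tag{20}$$

If $m\le\sqrt T$, take $\Lambda=\{1,\dots,\lceil m\rceil\}^d$. Use (18) at depth $L-1$, and then (12) with $v=1$. The factor $1/U$ absorbs the logarithm, leaving $O(\sqrt D+D/T)$.

If $\sqrt T<m\le T$, set
$$J=\lceil T/m\rceil,\qquad M=\lceil m^2/T\rceil,\qquad b=\lceil\sqrt T\rceil,\qquad B=\{1,\dots,J\}\times\{1,\dots,b\}^{d-1}.$$
For $q\in\{1,\dots,\lceil m/b\rceil\}^{d-1}$, let $\kappa_q=(J,bq/M)$. Note that $|\kappa_q|\lesssim J$. Define
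$$\Lambda=\{j\kappa_q+\beta:\ M\le j<2M,\ \beta\in B,\ q\text{ as above}\}.$$
The first coordinate is an integer that determines $j$ and $\beta_1$. For fixed $j$, distinct points $j\kappa_q$ are at least $b$ apart. Hence $\Lambda$ is separated, and $D=\lceil m/b\rceil^{d-1}M|B|\asymp m^d$.

By (13), the terms with a given $q$ sum to the real part of
$$\int_0^{2\pi}\phi_M(s_0\kappa_q^\top x-\theta)\,H_\theta(x)\,d\theta,\qquad
H_\theta=\sum_{\beta\in B}\Big(\sum_{j=M}^{2M-1}\frac{Me^{ij\theta}}{\hat\chi(j/M)}\,\xi_{j\kappa_q+\beta}\Big)e_\beta .$$
The coefficients of $H_\theta$ are independent, with sub-Gaussian norm $O(M^{3/2})$. So (18) gives
$$\mathbb E\|H_\theta\|_{[L-1]}\lesssim M^{3/2}\sqrt{\log U}\,\big(\sqrt{|B|}+|B|/T\big).$$

For the ridge factor, let $r$ be the least positive integer with $m^2/T\le U^r$. Then $r\le t$ and $J^2\lesssim U^{t-r+1}$. Apply (15) at depth $t-r+2$, followed by (14). Since $t+3=L-1$, this gives $\|\phi_M(s_0\kappa_q^\top x-\theta)\|_{[L-1]}\lesssim1$.

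Finally, use (12) and sum over $q$. Again $1/U$ absorbs the logarithm, and
$$\mathbb E\|p_\xi\|_{(L)}\lesssim D\sqrt M\Big(\frac1{\sqrt{|B|}}+\frac1T\Big)\asymp D\Big(\frac{m^{3/2}}{T^{(d+3)/4}}+\frac m{T^{3/2}}\Big).$$
This proves (20), and with it the lemma. ∎

## Appendix B. Auxiliary Lemmas

We use the following published results.

**(F1) Contraction** [15], [16]. If each $\varphi_i$ is $c$-Lipschitz and $Q$ is any real functional, then
$$\mathbb E\sup_g\Big\{Q(g)+\sum_i\xi_i\varphi_i(g(x_i))\Big\}\le\mathbb E\sup_g\Big\{Q(g)+c\sum_i\xi_ig(x_i)\Big\}.$$
The same holds with Gaussian multipliers.

**(F2) Sudakov and Dudley** [16]. Let $N(\epsilon)$ be the covering number of $\mathcal H$ in $\|\cdot\|_{n,\mathcal E}$. Then $\log N(\epsilon)\lesssim W_{\mathcal E}(\mathcal H)^2/\epsilon^2$. For every $\epsilon_0\ge0$,
$$W_{\mathcal E}(\mathcal H)\lesssim\epsilon_0\sqrt n+\int_{\epsilon_0}^\infty\sqrt{\log N(\epsilon)}\,d\epsilon .$$

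**(F3) Fat-shattering** [17]. Suppose a class is bounded by $V$ and has fat-shattering dimension $k$ at scale $r/4$, where $r\le V$. Its $r$-entropy in the maximum norm on $n$ points is $O((1+k)\log^2(2nV/r))$.

**(F4) Nets** [18]. Let $0<\eta\le1$. Every cube $\mathbb P\subset\mathbb R^d$ contains a set of $O(\eta^{-1}\log(2/\eta))$ points that meets each parallelepiped in $\mathbb P$ of volume at least $\eta\operatorname{vol}\mathbb P$.

**(F5) Halfspaces.** On any sample, indicators of halfspaces in $\mathbb R^d$ have $\|\cdot\|_n$-covering numbers $O(\epsilon^{-2d})$, by Haussler's packing lemma [19, Lemma 5.14]. Their absolutely convex hull therefore has entropy $O(\epsilon^{-2d/(d+1)})$ [20, Theorem 2.6.9].

**(F6) Convex functions** [21]. The convex functions on $\mathbb X$ that are bounded by $R$ and $R$-Lipschitz have uniform entropy $O((R/\epsilon)^{d/2})$.

**(F7) Smooth losses** [22, Theorem 1]. Suppose $W(\mathcal F_L)\le\overline W$ on every sample of size $n$. For $s\ge1$, with probability at least $1-e^{-s}$, all $f\in\mathcal F_L$ satisfy
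$$\|f-f_*\|^2\lesssim\|f-f_*\|_n^2+(\overline W^2\log^3n+V^2s)/n.$$

We also need the following coding lemma.

**Lemma B.1.** *Let $R\ge1$, $\mathbb P=[-R,R]^d$ and $0<\eta,\tau\le1$. Consider the differentiable convex functions on $\mathbb X$ with $|G|\le dR$ and gradients in $\mathbb P$. They can be partitioned into*
$$\exp\{O(\eta^{-1}\log(2/\eta)\log(2R/\tau))\}$$
*parts with the following property. If $G$ and $\tilde G$ lie in the same part and $\operatorname{vol}(\partial_\tau G(x)\cap\mathbb P)\ge\eta\operatorname{vol}\mathbb P$, then $|G(x)-\tilde G(x)|\le4\tau$.*

*Proof.* Take a net as in (F4) with parameter $c\eta$, where $c=c(d)$ is small. Classify $G$ by the integers $\lfloor G^*(p)/\tau\rfloor$ at the net points. Since $|G^*|\le2dR$ on $\mathbb P$, the number of parts is as stated.

Put
$$F(p)=G^*(p)-p^\top x+G(x),\qquad\tilde F(p)=\tilde G^*(p)-p^\top x+G(x).$$
Then $F\ge0$, and $|F-\tilde F|\le\tau$ on the net. The convex function $\tilde F$ has minimum $G(x)-\tilde G(x)$, attained at $\tilde p=\nabla\tilde G(x)\in\mathbb P$.

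By John's theorem, the convex set $\{F\le\tau\}\cap\mathbb P$ contains a parallelepiped of volume $\gtrsim\eta\operatorname{vol}\mathbb P$. Divide it into $3^d$ congruent pieces. Each corner piece contains a net point, and the convex hull of these points contains the central piece $P_0$. Hence $\tilde F\le2\tau$ on $P_0$, which gives $G(x)-\tilde G(x)\le2\tau$.

The parallelepiped $(P_0+\tilde p)/2$ also contains a net point $q$. By convexity,
$$-\tau\le\tilde F(q)\le\tfrac12\{2\tau+G(x)-\tilde G(x)\}.$$
Thus $G(x)-\tilde G(x)\ge-4\tau$. ∎

## Appendix C. Proof of Theorem IV.1

**Upper bounds.** Since $\sigma(z)=\int1\{z>b\}\sigma'(b)\,db$, each first-layer neuron is a mixture of halfspace indicators. By (F5), both $\mathcal F_2$ and $\sigma\circ\mathcal F_2$ have entropy $O((V/\epsilon)^{2d/(d+1)})$.

The second class has diameter at most one, so (F2) gives $W(\sigma\circ\mathcal F_2)\lesssim V^{d/(d+1)}$. By (3) and contraction,
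$$W(\mathcal F_L)\lesssim V^{L-2+d/(d+1)}=V^\alpha .$$

For $d\le3$, write each $u\in\mathcal F_{L-1}$ as $(u+\Phi_u)-\Phi_u$. By (5) and (F6), $\sigma\circ\mathcal F_{L-1}$ has entropy $O((V^{L-1}/\epsilon)^{d/2})$. Dudley's integral converges, and (3) gives $W(\mathcal F_L)\lesssim V^{1+d(L-1)/4}$.

The absolute loss is $1$-Lipschitz. Symmetrization and (F1) therefore give $\mathbb E\,\mathcal R_1(\tilde f_n)\lesssim\mathbb EW(\mathcal F_L)/\sqrt n$. This proves both $\ell_1$ upper bounds.

For least squares, $\mathbb E\|\hat f_n-f_*\|_n^2\le2\,\mathbb EW(\mathcal F_L)/\sqrt n$. Integrating (F7) over $s$ gives
$$\mathbb E\,\mathcal R_2(\hat f_n)^2\lesssim V^\alpha/\sqrt n+V^{2\alpha}(\log n)^3/n .$$
This completes (i).

**Lower bound for $d\ge4$.** We use the notation of Appendix A.2, with a small $\delta$ and large $V$. The first two layers use a ridge decomposition of the kind used for shallow lower bounds in [9]. Let $m=\lceil U^{2/(d+1)}\rceil$ and
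$$\Lambda_2=\{j\,(1,q/m):\ m\le j<2m,\ q\in\{0,\dots,m-1\}^{d-1}\}.$$
This is a separated subset of $[0,2m-1]^d$ with $m^d$ points.

For fixed $q$, the random sum over $j$ has the form $g(s_0(1,q/m)^\top x)$. Here $g$ is a trigonometric polynomial of degree below $2m$, and $\mathbb E\|g\|_\infty\lesssim\sqrt{m\log U}$. Apply (11) to $u=ms_0(1,q/m)^\top x$ and to $\psi(z)=g(z/m)$, cut off outside an interval of length $O(m)$. Bernstein's inequality for trigonometric polynomials gives $\|\psi\|_*\lesssim m\|g\|_\infty$. Summing over $q$,
$$C_2(\Lambda_2)\lesssim\big(m^{d+1/2}/U+m^{d/2}\big)\sqrt{\log U}\lesssim\sqrt{|\Lambda_2|\log U}.$$

For an integer $k\ge1$, let $\Lambda(k)=\Lambda_2+2m\{0,\dots,k-1\}^d$. This set is separated. Moreover, $\Lambda(kk')$ is a disjoint union of $(k')^d$ translates of $\Lambda(k)$, by vectors of length $O(mkk')$.

Put $k_0=\lceil U^{2/d}\rceil$ and $\Lambda_l=\Lambda(k_0^{l-2})$. Passing from $\Lambda_l$ to $\Lambda_{l+1}$ uses $k_0^d\asymp U^2$ translations. Their length is $O(U^{2l/d})$, which is $O(U^{l/2})$ because $d\ge4$. So (17) gives, by induction,
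$$C_{L-1}(\Lambda_{L-1})\lesssim\sqrt{|\Lambda_{L-1}|\log U},\qquad|\Lambda_{L-1}|\asymp U^{2\alpha-2}.$$

For $n$ in the stated range, the number $(V^\alpha\sqrt n)^{1-\delta}$ lies in $[U^{2\alpha},U^{d(L-1)/2}]$. Choose $k'$ so that $\Lambda=\Lambda(k_0^{L-3}k')$ has cardinality $D\asymp(V^\alpha\sqrt n)^{1-\delta}$. The translations needed to form $\Lambda$ from $\Lambda_{L-1}$ have length $O(D^{1/d})=O(U^{(L-1)/2})$. One more use of (17) gives
$$C_L(\Lambda)\lesssim\big(DU^{-\alpha}+\sqrt D\big)\sqrt{\log U}\lesssim\sqrt{n\log U}.$$
By (19) and its $\ell_1$ version,
$$\min\{\mathcal M_1,\mathcal M_2\}\gtrsim\frac D{n\log U}\gtrsim\frac{V^{\alpha-\delta dL}}{\sqrt n}.$$
Since $\delta$ is arbitrary, this proves (ii).

**Lower bound for $d\le3$.** Take the box $B$ with all sides equal to $\lceil\sqrt U\rceil^{L-1}$, so that $D=|B|\asymp U^{d(L-1)/2}$. For $L\ge5$ we have $\sqrt D\lesssim U^{L-2}$. Hence (18) gives $C_L(B)\lesssim\sqrt{D\log U}$. For $n\le V^{d(L-1)/2}$, the $\ell_1$ version of (19) yields $\mathcal M_1\gtrsim V^{-\delta dL}$. This completes (iii). ∎
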